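# Generalized smoothness fails for every feedforward network with a hidden layer, and by how much

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the Hessian of a feedforward network's loss cannot be bounded by any locally bounded function of the gradient norm and the loss value. This holds for $L2$ and cross-entropy loss, any positive number of hidden layers, any skip connections, any nonconstant twice differentiable activation, and any data set. It strengthens a theorem of Cooper and settles both cases left open there. We also measure the failure. With $\ell$ hidden layers and an activation with bounded derivatives, the Hessian reaches order $R^{2\ell}$ at nearly stationary points of bounded loss in the ball of radius $R$, and this order is sharp. The one exception is linearly separable binary classification, where we obtain $R^\ell$. Finally, we prove that the failure occurs along gradient flow, for open sets of data and initializations.

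## 1. Introduction

A convergence proof for a gradient method needs some control of curvature. The classical choice is a uniform bound on the Hessian, which neural networks do not have. A popular substitute lets the bound depend on quantities that the optimizer can observe. In the $(L_0,L_1)$-smoothness condition of Zhang-He-Sra-Jadbabaie [18], it is an affine function of the gradient norm. Later conditions allow any increasing function of the gradient norm [11], or a function of the loss [1, 12].

Cooper [3] proved that deep feedforward networks are not $(L_0,L_1)$-smooth, and that no subquadratic function of the gradient norm bounds their Hessian. That theorem requires at least two hidden layers, no skip connections, and an activation with a simple zero, which excludes the sigmoid and softplus. It leaves room for faster growing functions, for bounds involving the loss, and for bounds that hold only where training goes.

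We address each of these possibilities. The main results follow, with proofs in Appendices C, D and E. Throughout, $L$ is either the $L2$ or the cross-entropy loss, and $\rho\in\mathbb R^d$ is the parameter vector.

Our **first contribution** rules out all of the above conditions at once.

**Theorem** *[Theorem 9] Take any feedforward network with $\ell\ge1$ hidden layers, any widths and skip connections, any nonconstant twice differentiable activation, and any data set. There is a sequence $\rho_k$ along which $L(\rho_k)$ is bounded,*
$$\nabla L(\rho_k)\to0,\qquad\text{and}\qquad\|\mathbf HL(\rho_k)\|\to\infty .$$
*If deleting one unit from the last hidden layer does not raise $\inf L$, we may also require $L(\rho_k)\to\inf L$.*

The proof uses only the end of the network. It therefore also covers many residual, convolutional and attention architectures (Theorem 8).

Any valid bound on the Hessian must thus involve something further, such as the size of the parameters. Our **second contribution** determines the power of $\|\rho\|$ that is needed.

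**Theorem** *[Theorem 11] Suppose also that $\sigma'$ and $\sigma''$ are bounded, where $\sigma$ is the activation, and that the problem is not linearly separable binary classification. Then an inequality*
$$\|\mathbf HL(\rho)\|\le\Phi\big(\|\nabla L(\rho)\|,L(\rho)\big)\,(1+\|\rho\|)^q$$
*holds on $\mathbb R^d$ for some locally bounded $\Phi$ if and only if $q\ge2\ell$. In the separable binary case $q\ge\ell$ is necessary, and there are examples where $q=\ell$ suffices.*

Outside the separable binary case, the proof shows that constants $L_0,L_1$ valid on the ball of large radius $R$ must satisfy $L_0+L_1\ge c_0R^{2\ell}$. For cross-entropy loss, or for a bounded activation, this is already the order of the ordinary smoothness constant on that ball.

Our **third contribution** is that training can lead into the region where the conditions fail.

**Theorem** *[Theorem 13] Take any fully connected tanh or sigmoid network without skip connections whose last hidden layer has at least two units. For a nonempty open set of data sets, there is a nonempty open set of initializations from which gradient flow has $\|\mathbf HL\|\to\infty$. Along these trajectories, every $(L_0,L_1)$ inequality fails at all times outside a set of finite measure.*

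Section 2 reviews earlier work and Section 3 explains the arguments. Appendices A and B contain notation and preliminary estimates.

## 2. Related work

**Definition 1 (see [18])** *A twice differentiable $L:\mathbb R^d\to\mathbb R$ is $(L_0,L_1)$-smooth if $\|\mathbf HL\|\le L_0+L_1\|\nabla L\|$ everywhere.*

Li-Qian-Tian-Rakhlin-Jadbabaie [11] replace the right side by any continuous nondecreasing function of $\|\nabla L\|$. Alimisis-Islamov-Lucchi [1] use an affine function of $L-\inf L$, and verify their condition for certain balanced or regularized networks. Liu-Ge-Pan-Kang-Zhang [12] use a power of $L-\inf L$. The next definition lets us treat these together.

**Definition 2** *Let $q\ge0$. A twice differentiable $L\ge0$ satisfies $(G_q)$ if there is a function $\Phi:[0,\infty)^2\to[0,\infty)$, bounded on bounded sets, such that for all $\rho$,*
$$\|\mathbf HL(\rho)\|\le\Phi\big(\|\nabla L(\rho)\|,L(\rho)\big)\,(1+\|\rho\|)^q.\tag{1}$$

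**Remark 3** *Each condition above implies $(G_0)$. The choice of norms does not affect $(G_q)$. We use Euclidean and operator norms.*

Patel-Zhang-Tian [16] gave two networks that are not $(L_0,L_1)$-smooth. Patel-Varner [15] excluded every power of the gradient norm for particular deep linear networks. Cooper's theorem [3] is the most general negative result we know. Recently, Flynn-Kagawa-Yousefian-Park-Luo-Kim [6, Proposition 5.2] excluded every function of the gradient norm in one instance, a tanh classifier with one hidden layer and a single data point. Theorem 9 reaches such a conclusion for all feedforward networks and data sets, and allows dependence on the loss as well.

In the positive direction, Wang [17] and Mu-Klabjan [14] bound the variation of the gradient by polynomials in the parameter norm. In our notation, the bound of [14] has degree $2\ell$ and a factor $1+\sqrt L$. The upper bound in Theorem 11 is a routine counterpart for networks with biases and skip connections. The new part is the matching lower bound, which holds for each individual problem and at nearly stationary points.

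Curves of constant loss in parameter space have a long history. Fukumizu-Amari [7] obtain lines of critical points by duplicating a unit, and Dinh-Pascanu-Bengio-Bengio [4] obtain arbitrarily sharp minima by rescaling ReLU networks. We need neither a critical point to start from nor a homogeneous activation.

Divergent gradient flows are studied by Kranz-Gallon-Dereich-Jentzen [10] and in [19]. Closest to Theorem 13 is the work of Martinelli-van Meegen-Şimşek-Gerstner-Brea [13]. They found channels along which two units merge while the sharpness diverges, and studied them through experiments, an expansion of the loss, and a two-unit example. The mechanism and the expansion in Appendix E are theirs. We prove that such channels trap gradient flow on open sets of data, at every depth.

### 2.1. Assumptions

The first assumption is always in force. The second is used only in Appendices B and D, and holds for tanh, the sigmoid, softplus, GELU and SiLU.

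**Assumption 1** *The activation $\sigma$ is twice differentiable and nonconstant. For cross-entropy loss, $d_{\rm out}\ge2$ and the labels are probability vectors.*

**Assumption 2** *The functions $\sigma'$ and $\sigma''$ are bounded.*

For a general architecture $f_\rho$ with inputs $x_1,\dots,x_n$, we use the following.

**Assumption 3** *The network has one of the forms*

*(I) $f_\rho(x)=F_\psi(x)+h_\psi(x)\,a+b$, with $\rho=(\psi,a,b)$ and $a,b\in\mathbb R^{d_{\rm out}}$;*

*(II) $f_\rho(x)=F_{\psi,m}(x)+(a\,h_\psi(x)+b)\,m$, with $\rho=(\psi,m,a,b)$, $m\in\mathbb R^{d_{\rm out}}$ and $a,b\in\mathbb R$.*

*Here $F$ and the scalar feature $h$ are twice differentiable in the parameters. Moreover, for each $\gamma$ in some nonempty open interval $J$, there is a $\psi$ with $h_\psi(x_s)=\gamma$ for all $s$.*

Form (I) includes any twice differentiable architecture that ends with a dense hidden layer and an affine readout. The dense layer may be replaced by a smooth normalization layer with trainable gain and bias. Form (II) includes any that ends with a residual block $u\mapsto u+U\sigma(Wu+\beta)+b'$ and an affine readout. There $a=U_{11}$, $b=b'_1$, and $m$ is the first column of the readout matrix.

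**Definition 4** *A problem is separable binary if the loss is cross-entropy, $d_{\rm out}=2$, all labels are one-hot, and some affine function is positive on the inputs of the first class and negative on those of the second.*

## 3. Roadmap

Our starting point is the line used in [3]. Make a hidden unit constant on the data, with value $\gamma$. Add $tm$ to its outgoing weights and subtract $t\gamma m$ from the output bias. The predictions do not change, but the curvature in the unit's bias grows with $t$.

The difficulty is that the gradient grows too. In the setting of [3] with $L2$ loss, one can repair this by setting the output bias to the mean label. That repair fails once the unit sees the input, as it does with one hidden layer or with skip connections.

We therefore leave the line. A penalized minimization gives a point of small gradient at bounded distance from it. For large $t$, there are points of very large loss close to this point. On the segment between the two, the Hessian must become large while the gradient is still small. This is the argument of Appendix C, and it computes no derivatives of the network.

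In Appendix D we place large weights on a chain with one unit in each layer. The output then responds to the first bias at rate $t^\ell$, which gives curvature $t^{2\ell}$. We keep the chain away from saturation by a constraint, and show that the constraint is inactive at the penalized minimizer. Binary classification needs a separate, explicit construction.

In Appendix E we let two units merge, and use their squared separation $\nu$ as a coordinate. The loss extends analytically to $\nu<0$. We choose labels that place its local minimizer at a negative value of $\nu$. Gradient flow is then driven toward $\nu=0$, which lies at infinity in the original parameters.

## 4. Conclusion

With no hidden layer, or with a constant activation, the network is linear in its parameters and the Hessian of the loss is bounded (compare [3, Theorems 13 and 15]). For every other feedforward network with a twice differentiable activation, even $(G_0)$ fails. This completes the classification begun in [3].

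Cooper also asked whether $(L_0,L_1)$-smoothness might hold on suitable regions. Our results limit three natural candidates. If a unit of the last hidden layer is redundant, the condition fails on every set $\{L\le\inf L+\varepsilon\}$. On balls, its constants grow at least as fast as Theorem 11 prescribes. It can also fail along gradient flow, with positive probability under Gaussian initialization.

Some questions remain. For a general separable binary problem we only place the optimal exponent between $\ell$ and $2\ell$. Theorem 13 concerns gradient flow on an open set of data, and does not describe typical data or discrete steps. Our proofs also use trainable biases and do not cover ReLU.

## 5. Broader Impacts

These results are theoretical. They help identify which convergence guarantees apply to neural networks as stated, which may discourage misplaced confidence in such guarantees. They do not imply that gradient clipping or warm-up is ineffective in practice.

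## Appendix A. Background and notation

### A.1. Feedforward networks

A feedforward network with $\ell$ hidden layers of widths $k_1,\dots,k_\ell\ge1$ computes
$$h^0=x,\qquad z^i=b^i+\sum_{j<i}M^{i,j}h^j\quad(1\le i\le\ell+1),\qquad h^i=\sigma(z^i)\quad(1\le i\le\ell),$$
and outputs $f_\rho(x)=z^{\ell+1}\in\mathbb R^{d_{\rm out}}$. All entries of $b^i$ and of $M^i:=M^{i,i-1}$ are parameters. The skip connections are an arbitrary set of entries of the matrices $M^{i,j}$ with $j<i-1$. These are parameters too, and the remaining entries are zero. To delete a unit means to set its outgoing weights to zero.

### A.2. The loss function $L$

Given data $(x_s,y_s)$ for $1\le s\le n$, let $L(\rho)=\sum_s\varphi_s(f_\rho(x_s))$, where
$$\varphi_s(f)=\|f-y_s\|^2\qquad\text{or}\qquad\varphi_s(f)=\log\sum_je^{f_j}-y_s\cdot f .$$
In both cases $\varphi_s$ is convex and nonnegative, and $\|\mathbf H\varphi_s\|\le2$. For $L2$ loss, $\|\nabla\varphi_s\|=2\sqrt{\varphi_s}$.

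For cross-entropy, $\|\nabla\varphi_s\|\le2$. The quantity $m^T\mathbf H\varphi_s(f)m$ is the variance of the entries of $m$ under $\operatorname{softmax}(f)$, so it is positive unless those entries are all equal. Also, for $t\ge0$,
$$\varphi_s(f+tg)\ge t\big(\max_jg_j-y_s\cdot g\big)-2\|f\|.\tag{2}$$

For either loss and any directional derivative $\partial$ in parameter space,
$$\partial^2L=\sum_s\Big(\partial f_\rho(x_s)^T\,\mathbf H\varphi_s\,\partial f_\rho(x_s)+\nabla\varphi_s\cdot\partial^2f_\rho(x_s)\Big).\tag{3}$$

### A.3. Two variational lemmas

Here $L\ge0$ is any twice differentiable function on $\mathbb R^d$. The first lemma is an elementary form of Ekeland's principle [5].

**Lemma 5** *Let $\Omega$ be closed, $p_0\in\Omega$ and $\varepsilon>0$. There is $p\in\Omega$ with $L(p)\le L(p_0)$ and $\|p-p_0\|\le L(p_0)/\varepsilon$, such that $\|\nabla L(p)\|\le\varepsilon$ if $p$ is interior to $\Omega$.*

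**Proof** Let $p$ minimize the coercive function $L+\varepsilon\|\cdot-p_0\|$ over $\Omega$. Comparison with $p_0$ gives the first two inequalities. The third follows from $L(\rho)\ge L(p)-\varepsilon\|\rho-p\|$ for $\rho\in\Omega$. ■

**Lemma 6** *Suppose $\|p'-p\|\le r\le1$, $\|\nabla L(p)\|\le\varepsilon/2$ and $L(p')>L(p)+\varepsilon$. Then at some point of the segment $[p,p']$,*
$$\|\nabla L\|\le\varepsilon,\qquad L\le L(p)+\varepsilon,\qquad\|\mathbf HL\|\ge\frac{\varepsilon}{2r}.$$

**Proof** Since $L(p')>L(p)+\varepsilon$, the gradient norm exceeds $\varepsilon$ somewhere on the segment. Let $p''$ be the first point where it equals $\varepsilon$. The first two inequalities hold on all of $[p,p'']$. The vector $\nabla L(p'')-\nabla L(p)$ has norm at least $\varepsilon/2$. Apply the mean value theorem on $[p,p'']$ to the component of $\nabla L$ along this vector. ■

## Appendix B. Derivatives of $f_\rho$

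**Lemma 7** *Under Assumption 2, the following hold at each data input, uniformly for $R\ge1$ and $\|\rho\|\le R$. Here $\mathbf D$ is differentiation in $\rho$, and $1\le i\le\ell$.*
$$h^i=O(R^i),\qquad\mathbf Dh^i=O(R^{i-1}),\qquad\mathbf D^2h^i=O(R^{2i-2}),$$
$$\mathbf Df_\rho=O(R^\ell),\qquad\mathbf D^2f_\rho=O(R^{2\ell-1}).$$

**Proof** We use induction on $i$. Since $z^1$ is linear in $\rho$, the bounds hold for $h^1$. Suppose they hold below layer $i$, where $2\le i\le\ell+1$. The product rule gives
$$z^i=O(R^i),\qquad\mathbf Dz^i=O(R^{i-1}+R\cdot R^{i-2})=O(R^{i-1}),$$
$$\mathbf D^2z^i=O(R^{i-2}+R\cdot R^{2i-4})=O(R^{2i-3}).$$
For $i=\ell+1$ these are the bounds on $f_\rho$. For $i\le\ell$, use the linear growth of $\sigma$ and the coordinatewise identities $\mathbf Dh=\sigma'(z)\mathbf Dz$ and $\mathbf D^2h=\sigma''(z)\,\mathbf Dz\otimes\mathbf Dz+\sigma'(z)\mathbf D^2z$. ■

## Appendix C. Failure of generalized smoothness

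**Theorem 8** *Suppose Assumption 3 holds. For all but countably many $\gamma\in J$, and every $\rho_0$ at which $h_\psi(x_s)=\gamma$ for all $s$, there is a sequence with*
$$\limsup_kL(\rho_k)\le L(\rho_0),\qquad\nabla L(\rho_k)\to0,\qquad\|\mathbf HL(\rho_k)\|\to\infty .$$
*In particular, $L$ does not satisfy $(G_0)$.*

**Proof** For fixed $s$, the closed sets $\{\psi:h_\psi(x_s)=\gamma\}$ are disjoint as $\gamma$ varies, so only countably many have interior points. Fix $\gamma\in J$ for which all $n$ of them are nowhere dense.

In form (I), put $m=(1,2,\dots,d_{\rm out})$, and let $\Delta\in\mathbb R^d$ have components $a=m$ and $b=-\gamma m$. In form (II), let $\Delta$ have components $a=1$ and $b=-\gamma$. All other components are zero. In both forms,
$$f_{\rho+t\Delta}(x_s)=f_\rho(x_s)+t\,g_s(\rho),\qquad g_s(\rho)=(h_\psi(x_s)-\gamma)\,m .$$
Thus $L(\rho_0+t\Delta)=L(\rho_0)$ for all $t$.

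Let $\mathcal D$ be the set of $\rho$ at which $h_\psi(x_s)\ne\gamma$ for all $s$ and the entries of $m$ are distinct and nonzero. This set is dense. For $\rho\in\mathcal D$, each term of $L(\rho+t\Delta)$ tends to $0$ or to $\infty$ as $t\to\infty$. For $L2$ loss the limit is always $\infty$. For cross-entropy it is $0$ if $y_s$ is the one-hot vector at the largest entry of $g_s$, and otherwise it is $\infty$ by (2). Hence $\mathcal D=\mathcal U\cup\mathcal V$, where
$$\mathcal U=\{\rho\in\mathcal D:L(\rho+t\Delta)\to0\},\qquad\mathcal V=\{\rho\in\mathcal D:L(\rho+t\Delta)\to\infty\}.$$

The set $\mathcal V$ is nonempty. This is clear for $L2$ loss. For cross-entropy, since $J$ is open, $\mathcal D$ contains points with increasing $m$ and with either sign of $h_\psi(x_1)-\gamma$. The largest entry of $g_1$ is the last for one sign and the first for the other. The label $y_1$ cannot match both.

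Fix $0<\varepsilon<1$ and put $r=\varepsilon^2$. We will find $p,p'$ satisfying the hypotheses of Lemma 6, with $L(p)\le L(\rho_0)+\varepsilon$.

**Case 1** $\mathcal U$ is empty, so $\mathcal V$ is dense.

Apply Lemma 5 at $\rho_0+t\Delta$, with $\Omega=\mathbb R^d$ and tolerance $\varepsilon/2$. It gives points $\xi_t+t\Delta$ with gradient norm at most $\varepsilon/2$, loss at most $L(\rho_0)$, and $\|\xi_t-\rho_0\|\le2L(\rho_0)/\varepsilon$. Along a sequence $t\to\infty$, the $\xi_t$ converge to some $\xi$. Choose $\rho'\in\mathcal V$ within $r/2$ of $\xi$. For large $t$ in this sequence, $p=\xi_t+t\Delta$ and $p'=\rho'+t\Delta$ are as required.

**Case 2** $\mathcal U$ is nonempty.

The closures of $\mathcal U$ and $\mathcal V$ cover the connected space $\mathbb R^d$, so they meet. Choose $\rho\in\mathcal U$ and $\rho'\in\mathcal V$ within $r/2$ of each other. For large $t$ we have $L(\rho+t\Delta)\le\varepsilon r/4$ and $L(\rho'+t\Delta)>2\varepsilon$. Lemma 5 gives $p$ within $r/2$ of $\rho+t\Delta$, with $\|\nabla L(p)\|\le\varepsilon/2$ and $L(p)\le\varepsilon$. Take $p'=\rho'+t\Delta$.

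In both cases, Lemma 6 gives a point where $\|\nabla L\|\le\varepsilon$, $L\le L(\rho_0)+2\varepsilon$ and $\|\mathbf HL\|\ge1/(2\varepsilon)$. Let $\varepsilon\to0$. ■

**Theorem 9** *Take any feedforward network with $\ell\ge1$ and any data set. Let $\lambda_1$ be the infimum of $L$ after deleting a given unit of the last hidden layer. There is a sequence with $\limsup L(\rho_k)\le\lambda_1$, $\nabla L(\rho_k)\to0$ and $\|\mathbf HL(\rho_k)\|\to\infty$. In particular, $L$ does not satisfy $(G_0)$.*

**Proof** The network has form (I), where $h$ is the activation of the given unit, $a$ is its vector of outgoing weights, and $b=b^{\ell+1}$. With zero incoming weights and bias $c$, the unit has constant value $\sigma(c)$. So any nonempty open interval in the range of $\sigma$ serves as $J$.

Fix a value $\gamma=\sigma(c)$ allowed by Theorem 8. If $a=0$, resetting the unit in this way does not change $L$. Hence $\rho_0$ can be chosen with $L(\rho_0)$ arbitrarily close to $\lambda_1$. Now take a diagonal sequence. ■

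**Remark 10** Theorem 8 needs some hypothesis on the architecture. Take the scalar model $f=a(x+\tanh(wx+\beta))+b$, with $L2$ loss and inputs $\pm2$. The two feature values lie in $[-3,3]$ and differ by at least $2$. So $L$ is uniformly strongly convex in $(a,b)$, with bounded gradient at $(a,b)=0$, and therefore $\|(a,b)\|\le C(1+\|\nabla L\|)$. Since $\|\mathbf HL\|\le C(1+\|(a,b)\|^2)$, this loss satisfies $(G_0)$.

## Appendix D. The growth rate of the Hessian

**Theorem 11** *Take a feedforward network with $\ell\ge1$ satisfying Assumption 2, and any data set.*

*(a) For $R\ge1$ and $\|\rho\|\le R$, we have $\|\mathbf HL\|\le C(R^{2\ell}+\sqrt L\,R^{2\ell-1})$. For cross-entropy loss, or for bounded $\sigma$, we have $\|\mathbf HL\|\le CR^{2\ell}$.*

*(b) Suppose the problem is not separable binary. There is $\lambda$ with the following property. For every $\varepsilon>0$ there is $c_0>0$ such that, for all large $R$, some $\rho$ satisfies*
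$$\|\rho\|\le R,\qquad L(\rho)\le\lambda,\qquad\|\nabla L(\rho)\|\le\varepsilon,\qquad\|\mathbf HL(\rho)\|\ge c_0R^{2\ell}.$$
*Hence $(G_q)$ holds if and only if $q\ge2\ell$.*

*(c) For a separable binary problem, such points exist with $R^\ell$ in place of $R^{2\ell}$. Hence $(G_q)$ requires $q\ge\ell$.*

**Proof** Part (a) follows from (3), Lemma 7 and the bounds in Section A.2. When $\sigma$ is bounded, we also use $f_\rho=O(R)$.

For the lower bounds, choose $c$ with $\kappa:=\sigma'(c)\ne0$, and put $\gamma=\sigma(c)$. Call the first units of the hidden layers the *chain*. Let $\rho_0$ be any parameter at which the chain has biases $c$ and all weights into and out of chain units vanish.

Given $m\in\mathbb R^{d_{\rm out}}$, let $\Delta$ have components $M^{i+1}_{11}=1$ and $b^{i+1}_1=-\gamma$ for $1\le i<\ell$, first column of $M^{\ell+1}$ equal to $m$, and $b^{\ell+1}=-\gamma m$. Its other components are zero. On the line $\rho_0+t\Delta$, every chain preactivation equals $c$ and $L=L(\rho_0)$.

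For every large $t$ we will construct a suitable point of the form $t\Delta+O(1)$, with Hessian of order at least $t^{2\ell}$, or $t^\ell$ in part (c). Taking $t=R/(2\|\Delta\|)$ then proves the theorem. From now on $\partial$ is the derivative in $b^1_1$. Asymptotic notation refers to $t\to\infty$ with $\varepsilon$ fixed.

**Case 1** The loss is $L2$, or $d_{\rm out}\ge3$, or some label is not one-hot.

For $L2$ loss, take any $m\ne0$. For cross-entropy, after reordering the data we can choose $m$ with
$$\min_jm_j<y_1\cdot m<\max_jm_j .$$
Indeed, if $0<(y_1)_j<1$, take the basis vector $m=e_j$. If $y_1$ is one-hot and $d_{\rm out}\ge3$, take the difference of two other basis vectors.

For both losses, $m^T\mathbf H\varphi_1(f)m>0$ for all $f$. Also $\varphi_1(f+\tau m)\to\infty$ as $|\tau|\to\infty$, uniformly for bounded $f$. For cross-entropy this follows from (2) with $g=\pm m$.

Choose $\eta>0$ such that $|\sigma(z)-\gamma|\ge|\kappa||z-c|/2$ whenever $|z-c|\le\eta$. Define the closed set
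$$\Omega=\{\rho:|z^i_1(x_1)-c|\le\eta\text{ for }1\le i\le\ell\}.$$
Lemma 5, applied at $\rho_0+t\Delta$, gives $p_t=\xi_t+t\Delta\in\Omega$ with $L(p_t)\le L(\rho_0)$ and $\xi_t=O(1)$.

We show that $p_t$ is interior to $\Omega$. On the input $x_1$, all hidden activations are $O(1)$. For chain units this follows from the constraint. For the others it follows by induction on the layer, since their incoming weights and biases are coordinates of $\xi_t$. Therefore, on $x_1$,
$$z^{i+1}_1=t(h^i_1-\gamma)+O(1)\quad(1\le i<\ell),\qquad f_{p_t}=t(h^\ell_1-\gamma)\,m+O(1).$$
The constraint now bounds $t(h^i_1-\gamma)$ for $i<\ell$, and the inequality $\varphi_1\le L(\rho_0)$ bounds it for $i=\ell$. So $f_{p_t}(x_1)=O(1)$, and by the choice of $\eta$,
$$z^i_1(x_1)=c+O(1/t)\qquad(1\le i\le\ell).$$
Thus for large $t$ the point $p_t$ is interior, and $\|\nabla L(p_t)\|\le\varepsilon$.

Next we differentiate, still on the input $x_1$. We have $\partial z^1_1=1$, and Lemma 7 gives
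$$\partial z^{i+1}_1=t\sigma'(z^i_1)\,\partial z^i_1+O(t^{i-1})\quad(1\le i<\ell),\qquad\partial f=t\sigma'(z^\ell_1)\,\partial z^\ell_1\;m+O(t^{\ell-1}).$$
By induction, $\partial f(x_1)=(\kappa t)^\ell(m+o(1))$. Since $f_{p_t}(x_1)$ is bounded, the first term of (3) for $s=1$ is at least $c_1t^{2\ell}$ for some $c_1>0$. The other first terms are nonnegative. The second terms are $O(t^{2\ell-1})$, by Lemma 7 and the bound on the loss. This proves (b) with $\lambda=L(\rho_0)$. In this case, $\lambda$ can be any loss value attained with the chain deleted.

**Case 2** The loss is cross-entropy, $d_{\rm out}=2$, and all labels are one-hot.

Put $\iota_s=1$ for the first class and $\iota_s=-1$ for the second. Let $\tilde x=(x,1)$, $v_s=\iota_s\tilde x_s$ and $\chi(\tau)=\log(1+e^{-\tau})$. Then $\varphi_s(f)=\chi(\iota_s(f_1-f_2))$.

We make the chain imitate an affine function, a standard device in approximation theory (see [9]). Take $m=(1,0)$, and let $\rho_0$ vanish apart from the chain biases. For $u\in\mathbb R^{d_{\rm in}+1}$ with $\|u\|=O(\log t)$, modify the first chain unit of $\rho_0+t\Delta$ so that
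$$z^1_1=c+(\kappa t)^{-\ell}\,u\cdot\tilde x .$$
The output is $(T_t(u\cdot\tilde x),0)$. Here $T_t(\tau)$ is obtained from $(\kappa t)^{-\ell}\tau$ by $\ell$ applications of the map
$$\zeta\mapsto t(\sigma(c+\zeta)-\gamma)=\kappa t\zeta\,(1+O(|\zeta|)).$$
Induction on $i$ gives, on the data and uniformly for $\tau=O(\log t)$,
$$z^i_1-c=O(t^{i-\ell-1}\log t)\quad(1\le i\le\ell),\qquad T_t(\tau)=\tau+o(1).\tag{4}$$

Let $\pi_s=-\chi'(\iota_sf_1(x_s))=1/(1+e^{u\cdot v_s+o(1)})$. Let $\delta^i_s$ be the derivative of the $s$th loss term with respect to $z^i_1$. Then
$$\delta^{\ell+1}_s=-\iota_s\pi_s,\qquad\delta^i_s=t\sigma'(z^i_1)\,\delta^{i+1}_s=O(t^{\ell+1-i}\pi_s).$$
Put $\Gamma^i=\sum_s\delta^i_s\tilde x_s$. We claim that
$$\|\nabla L\|\le C\|\Gamma^1\|+o(1),\tag{5}$$
where $C$ depends only on the network.

Hidden units outside the chain have zero outgoing weights, so the derivatives in their incoming weights and biases vanish. Every other partial derivative has the form $\pm\sum_s\delta^i_sa_s$. Here $a_s$ is $1$, or $\sigma(0)$, or a coordinate of $x_s$, or $h^j_1(x_s)$ with $1\le j<i$. In the last case, (4) shows that replacing $a_s$ by $\gamma$ changes the sum by $O(t^{j-i}\log t)=o(1)$. Hence $\|\nabla L\|\le C\max_i\|\Gamma^i\|+o(1)$. Also by (4), $\delta^i_s=\kappa t\,\delta^{i+1}_s+O(\log t)$, so $\Gamma^{i+1}=\Gamma^i/(\kappa t)+o(1)$. This proves (5).

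For the Hessian, we have $\partial f_1=(\kappa t)^\ell(1+o(1))$ and $\partial^2f_1=O(t^{2\ell-1})$, while $f_2$ does not depend on $b^1_1$. So (3) gives
$$\partial^2L=(\kappa t)^{2\ell}\sum_s\pi_s\,(1-\pi_s+o(1)).\tag{6}$$
It remains to choose $u$.

**Case 2a** The data are separable.

Choose $u_*$ with $\min_su_*\cdot v_s=1$. For a constant $\varepsilon'>0$, put $u=\log(t^\ell/\varepsilon')\,u_*$. Then $L\to0$ and $\max_s\pi_s=(1+o(1))\varepsilon't^{-\ell}$. Thus $\|\Gamma^1\|\le C'\varepsilon'$ for large $t$, with $C'$ independent of $\varepsilon'$. If $\varepsilon'$ is small, (5) gives $\|\nabla L\|\le\varepsilon$ for large $t$. By (6), $\partial^2L\ge\frac12\kappa^{2\ell}\varepsilon't^\ell$ for large $t$. This proves (c).

**Case 2b** The data are not separable.

We split off the separable part of the data, as in Ji-Telgarsky [8]. Let
$$K=\{u:u\cdot v_s\ge0\text{ for all }s\},\qquad I=\{s:u\cdot v_s=0\text{ for all }u\in K\}.$$
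Summing one suitably scaled element of $K$ for each $s\notin I$ gives $u_*\in K$ with $u_*\cdot v_s\ge1$ for all $s\notin I$. Since the data are not separable, $I$ is nonempty.

If $u\cdot v_s\ge0$ for all $s\in I$, then $u+\theta u_*\in K$ for large $\theta$, and so $u\cdot v_s=0$ for all $s\in I$. Consequently, every nonzero $u$ in $W=\operatorname{span}\{v_s:s\in I\}$ has $u\cdot v_s<0$ for some $s\in I$. Thus $\Lambda(u)=\sum_{s\in I}\chi(u\cdot v_s)$ is coercive on $W$.

Choose a closed ball in $W$, centered at $0$, with $\Lambda>\Lambda(0)+1$ on its boundary. By (4), the functions
$$\Lambda_t(u)=\sum_{s\in I}\chi\big(\iota_sT_t(u\cdot\tilde x_s)\big)$$
converge uniformly to $\Lambda$ on this ball. For large $t$, they therefore have an interior minimizer $u_t$ there. The full gradient of $\Lambda_t$ lies in $W$, so it vanishes at $u_t$.

Put $u=u_t+(\ell+1)(\log t)\,u_*$. The samples in $I$ contribute $(\kappa t)^\ell\nabla\Lambda_t(u_t)=0$ to $\Gamma^1$. The others have $\pi_s=O(t^{-\ell-1})$ and contribute $O(1/t)$. By (5), $\nabla L\to0$. For $s\in I$, the numbers $\pi_s$ stay away from $0$ and $1$, so (6) gives $\partial^2L\ge c_1t^{2\ell}$. Finally, $\Lambda_t(u_t)\le\Lambda_t(0)=|I|\log2$, so $L\le n\log2$ for large $t$. This completes (b). ■

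The exception in Theorem 11 cannot be removed, and the exponent in part (c) cannot be raised in general.

**Proposition 12** *A separable binary problem satisfies $(G_\ell)$ in each of these cases:*

*(i) $\ell=1$ and $\sigma$ is tanh or the sigmoid;*

*(ii) $\ell\ge1$ is arbitrary, $\sigma(z)=z$ and $n=1$.*

**Proof** Let $g_s(\rho)$ be the difference of the two outputs on $x_s$, and put $\pi_s=-\chi'(\iota_sg_s)\in(0,1)$. Then
$$\|\mathbf HL\|\le\sum_s\pi_s\big(\|\mathbf Dg_s\|^2+\|\mathbf D^2g_s\|\big).$$

In case (ii), $\|\nabla L\|=\pi_1\|\mathbf Dg_1\|$ and $g_1$ is a polynomial of degree at most $\ell+1$. Hence $\|\mathbf HL\|\le C(1+\|\nabla L\|)(1+\|\rho\|)^\ell$.

In case (i), let $w_j$ be the vector of incoming weights and bias of unit $j$. Let $a_j$ be the difference of its two outgoing weights, and put $A_s=\sum_j|a_j|\sigma'(w_j\cdot\tilde x_s)\le C\|\rho\|$. We have
$$\nabla_{w_j}L=-a_j\sum_s\pi_s\,\sigma'(w_j\cdot\tilde x_s)\,v_s .$$
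Since $\sigma'>0$, pairing with the separating vector $u_*$ gives $\sum_s\pi_sA_s\le C\|\nabla L\|$. Since $\sigma$ and $\sigma'$ are bounded and $|\sigma''|\le2\sigma'$, both $\|\mathbf Dg_s\|$ and $\|\mathbf D^2g_s\|$ are $O(1+A_s)$. Therefore $\|\mathbf HL\|\le C\sum_s\pi_s(1+A_s^2)\le C'(1+\|\rho\|\,\|\nabla L\|)$. ■

## Appendix E. Failure along gradient flow

We use the following special case of a theorem of Ax [2, Theorem 3]. Let $g_1,\dots,g_N$ be real analytic functions on $\mathbb R^k$ that are linearly independent over $\mathbb Q$ modulo constants, and let $r$ be the generic rank of their Jacobian. Then $\mathbb C(g_1,\dots,g_N,e^{g_1},\dots,e^{g_N})$ has transcendence degree at least $N+r$ over $\mathbb C$.

**Theorem 13** *Take a feedforward network without skip connections, with $d$ parameters, $\ell\ge1$, $k_\ell\ge2$, and tanh or sigmoid activation. For every $n\ge d$ there is a nonempty open set of data sets of size $n$, each with the following property. From a nonempty open set of initializations, the solution of $\dot\rho=-\nabla L(\rho)$ satisfies*
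$$\|\rho(\tau)\|\to\infty,\qquad\|\mathbf HL(\rho(\tau))\|\ge c_0\|\rho(\tau)\|^2\quad\text{for all large }\tau,$$
*where $c_0>0$. For every $q<2$ and every $\Phi$ as in Definition 2, the set of times at which (1) holds has finite measure.*

*For cross-entropy, openness refers to labels in the probability simplex. For suitable larger $n$, one can instead take fixed one-hot labels and an open set of inputs.*

**Proof** For $L2$ loss, put $Y=\mathbb R^{d_{\rm out}}$. For cross-entropy, let $Y$ be the space of vectors whose entries sum to zero. Let $P$ be the subspace of parameters whose output bias and output weight columns lie in $Y$. The loss is invariant under translation by $P^\perp$, so the flow keeps that component fixed. We may therefore work on $P$. Each $\mathbf H\varphi_s$ is positive definite on $Y$.

Following [13], write the incoming weights, biases and outgoing weights of the first two units of layer $\ell$ as
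$$w\pm\delta u,\qquad\beta\pm\delta,\qquad a_\pm=\frac a2\pm\frac{\alpha}{2\delta},$$
where $\delta>0$ and $a,\alpha\in Y$. Put $\nu=\delta^2$, and let $\omega$ consist of $w,u,\beta,a,\alpha$ and the remaining parameters. Then $(\omega,\nu)$ is a smooth coordinate system on $\{b^\ell_1>b^\ell_2\}$.

With $z=w\cdot h^{\ell-1}+\beta$ and $v=u\cdot h^{\ell-1}+1$, the two units contribute
$$a_+\sigma(z+\delta v)+a_-\sigma(z-\delta v)=a\sigma(z)+\alpha v\sigma'(z)+\nu\Big(\tfrac12av^2\sigma''(z)+\tfrac16\alpha v^3\sigma'''(z)\Big)+O(\nu^2).\tag{7}$$
This expression is even in $\delta$ and extends analytically across $\delta=0$. So the network output extends to a function $\Psi(\omega,\nu;x)$ that is analytic in a neighborhood of $\{\nu=0\}$.

Call the *merged network* the one in which these two units are replaced by a single unit with preactivation $z$. Choose $\omega_0$ as follows. Take $u=0$, $a=0$ and $\alpha\ne0$. Give the other units of layer $\ell$ nonzero outgoing vectors $a_j$, $j\ge3$. Take the weights entering the hidden units of the merged network to be linearly independent over $\mathbb Q$, so that in particular they are nonzero.

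**Claim 1** *At $\omega_0$, the coordinates of $x$ and the hidden activations of the merged network are algebraically independent functions of $x$.*

**Proof** Suppose this holds for $x$ and the layers below $i$, which is clear for $i=1$. Let $g_1,\dots,g_N$ be the preactivations of layers $1,\dots,i$. In a rational combination $\sum_{j,k}q^j_kz^j_k$, the coefficient of $h^{j-1}_1$ is $\sum_kq^j_kM^j_{k1}$. If the combination is constant, these coefficients vanish, and so every $q^j_k$ is zero.

Let $r=\operatorname{rank}M^1$. The $g_j$ depend on $x$ only through $r$ independent linear forms $\xi_1,\dots,\xi_r$, and their Jacobian has rank $r$. The field
$$\mathbb C\big(\xi_1,\dots,\xi_r,\sigma(g_1),\dots,\sigma(g_N)\big)$$
contains every $g_j$. It also contains $e^{g_j}$ for the sigmoid, and $e^{2g_j}$ for tanh. By Ax's theorem, its $N+r$ generators are algebraically independent. Complete the $\xi_j$ to a linear coordinate system. The generators do not depend on the added coordinates, so adjoining those coordinates preserves independence. △

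**Claim 2** *No nonzero directional derivative of $\Psi$ in $(\omega,\nu)$ at $(\omega_0,0)$ vanishes for all $x$.*

**Proof** Let a dot denote differentiation in some direction, and suppose $\dot\Psi\equiv0$. By (7),
$$0=\dot b^{\ell+1}+\dot a\,\sigma(z)+(\dot\alpha+\alpha\dot v)\sigma'(z)+\alpha\dot z\,\sigma''(z)+\tfrac16\dot\nu\,\alpha\,\sigma'''(z)+\sum_{j\ge3}\Big(\dot a_j\sigma(z^\ell_j)+a_j\dot z^\ell_j\,\sigma'(z^\ell_j)\Big).$$
The coefficients are polynomials in $x$ and the activations of earlier layers. For both activations, $\sigma^{(k)}$ is a polynomial in $\sigma$ of degree exactly $k+1$. By Claim 1, every coefficient must therefore vanish.

Thus $\dot b^{\ell+1}$, $\dot a$, $\dot a_j$, $\dot\nu$, $\dot z$ and $\dot z^\ell_j$ all vanish. Since $\dot v=\dot u\cdot h^{\ell-1}$, the identity $\dot\alpha+\alpha\dot v=0$ gives $\dot\alpha=0$ and $\dot u=0$.

Now descend through the merged network. If $\dot z^i=0$ and $i\ge2$, then
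$$0=\dot b^i_j+\sum_k\Big(\dot M^i_{jk}\,\sigma(z^{i-1}_k)+M^i_{jk}\,\dot z^{i-1}_k\,\sigma'(z^{i-1}_k)\Big).$$
The same comparison of coefficients gives $\dot b^i=0$, $\dot M^i=0$ and $\dot z^{i-1}=0$. Finally, $\dot z^1=0$ gives $\dot b^1=0$ and $\dot M^1=0$. So the direction is zero. △

*Choosing the data.* By Claim 2, we can choose inputs one at a time so that each reduces the common kernel of the differentials of the $\Psi(\cdot\,;x_s)$ at $(\omega_0,0)$. After at most $d$ choices this kernel is zero. Choose the remaining inputs arbitrarily.

For small $\nu_0\ge0$, take the labels to be $\Psi(\omega_0,-\nu_0;x_s)$ for $L2$ loss, and the softmax of these vectors for cross-entropy. Put
$$\hat L(\omega,\nu)=\sum_s\varphi_s\big(\Psi(\omega,\nu;x_s)\big).$$
Every $\nabla\varphi_s$ vanishes at $(\omega_0,-\nu_0)$, so this is a critical point of $\hat L$. When $\nu_0=0$, the Hessian of $\hat L$ there is positive definite, by the chain rule (3) and the choice of inputs. Hence there is a closed ball $B$ centered at $(\omega_0,0)$, with $\alpha\ne0$ on $B$, such that:

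1. the Hessian of $\hat L$ is positive definite on $B$;
2. $\hat L(\omega_0,0)<\mu:=\min_{\partial B}\hat L$.

Both properties survive small changes of the data. Now fix a small $\nu_0>0$. Then we also have:

3. $\hat L$ has a critical point in the interior of $B$ with $\nu<0$.

By the implicit function theorem, all three properties hold on an open neighborhood of this data set. For any data set in that neighborhood, strict convexity shows that $\hat L$ has no critical point in $B\cap\{\nu>0\}$.

*Trapping the flow.* Let $Z\subset P$ be the set of parameters with coordinates in $B\cap\{\nu>0\}$. On $Z$ we have $L=\hat L$ and
$$\|a_+\|\ge c_1/\delta-C,\qquad\|\rho\|\le C(1+1/\delta).\tag{8}$$
So $\delta$ is bounded below along any convergent sequence in $Z$, and therefore $Z$ is closed. The set $\mathcal O=\{\rho\in Z:L(\rho)<\mu\}$ is open, since its coordinates avoid $\partial B$. It is nonempty by property 2.

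Start the flow in $\mathcal O$. The loss is nonincreasing, and
$$\int_0^\tau\|\nabla L\|^2\le L(\rho(0)).\tag{9}$$
Hence $\|\rho(\tau)-\rho(0)\|^2\le\tau L(\rho(0))$, and the flow exists for all time. The set of times at which it lies in $Z$ is closed. That set is also open, because $L<\mu$ along the flow. So the flow stays in $Z$.

Any accumulation point of a gradient trajectory is critical, and $Z$ contains no critical point. Thus $\|\rho(\tau)\|\to\infty$. By (8), $\delta\to0$ and eventually $\|a_+\|\ge c_2\|\rho\|$.

*The Hessian along the flow.* By (3),
$$\frac{\partial^2L}{(\partial b^\ell_1)^2}=\sum_s\Big(\sigma'(z^\ell_1(x_s))^2\;a_+^T\,\mathbf H\varphi_s\,a_++\sigma''(z^\ell_1(x_s))\;\nabla\varphi_s\cdot a_+\Big).$$
On $Z$ the preactivations and the outputs are bounded. Since $\sigma'>0$ and $a_+\in Y$, the right side is at least $c_3\|a_+\|^2-C\|a_+\|$. This gives the stated lower bound.

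By (9), $\|\nabla L\|\le1$ outside a set of times of finite measure. At all remaining times $\Phi(\|\nabla L\|,L)$ is bounded, so (1) with $q<2$ fails once $\tau$ is large.

*One-hot labels.* For cross-entropy, choose a data set in our open set whose labels are rational, with common denominator $N$. Replace each $(x_s,y_s)$ by $N$ copies of $x_s$, with one-hot labels in the proportions $y_s$. This multiplies $\hat L$ by $N$. Properties 1–3 therefore still hold, and they persist when the $Nn$ inputs are perturbed independently. The rest of the proof is unchanged. ■
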